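# No Harary graphs for general node-connectivity requirements: an almost tight hardness of approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Harary's graphs are $k$-connected and have the fewest possible edges. Nutov [SODA 2009] asked for a similar exact construction for Survivable Network Design with unit costs. Here we are given only requirements $r(u,v)$ on a set of $n$ nodes, and seek a simple undirected graph with the fewest edges that has $r(u,v)$ internally disjoint $uv$-paths for all $u,v$. The edge-connectivity version was solved in 1970.

We show that no polynomial time construction exists unless P = NP, even if it may use $n^{3/2-\varepsilon}$ surplus edges and the requirements take only two values. More generally, let $\rho$ be the average, over the nodes, of the largest requirement at the node. For any fixed $\varepsilon>0$ and rational $0<\alpha\le1$, achieving ratio $1+\rho^{-1/2-\varepsilon}$ is NP-hard on instances with $\rho=\Theta(n^\alpha)$. Under the Exponential Time Hypothesis, ratio $1+1/(\sqrt\rho\,\log^9 n)$ is impossible in polynomial time as well. This is almost tight: for $\rho\ge1$ a randomized algorithm achieves ratio $1+O(1/\sqrt\rho)$ against the standard LP-relaxation. We also give explicit instances with integrality gap $1+\Omega(1/\sqrt\rho)$.

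In addition, we prove that it is NP-complete to decide whether a sequence $d$ is the degree sequence of a graph with $\min\{d(u),d(v)\}$ internally disjoint paths between every two nodes $u,v$. It follows that recognizing node-connectivity matrices of graphs is NP-complete.

## 1 Introduction

### 1.1 Problems considered and related work

All graphs are simple and undirected. We write $\kappa_G(u,v)$ for the largest number of internally disjoint $uv$-paths in $G$, where an edge $uv$ counts as one path. We study the case of Survivable Network Design (SND) in which every pair of nodes can be joined at cost 1.

**Unit-Cost SND**
*Instance:* A set $V$ of $n$ nodes, and an integer $0\le r(u,v)\le n-1$ for each unordered pair of distinct nodes.
*Objective:* Find a graph $G$ on $V$ with the fewest edges that is *feasible*, meaning that $\kappa_G(u,v)\ge r(u,v)$ for every pair.

Let $r(v)=\max_u r(u,v)$, and call $\rho=\frac1n\sum_v r(v)$ the *average requirement*. Counting degrees shows that the optimal value $\mathsf{opt}$ is at least the *degree bound* $D=n\rho/2$. The requirements are of *node type* if $r(u,v)=\min\{r(u),r(v)\}$ for all pairs.

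Several close relatives of this problem have classical exact solutions. If all requirements equal $k\ge2$, then Harary's graphs [10] are optimal, with $\lceil D\rceil$ edges. Wang and Kleitman [20] characterized the degree sequences of $k$-connected graphs. For arbitrary *edge*-connectivity requirements, Gomory and Hu [9] solved the fractional problem and characterized the matrices of pairwise connectivities of weighted graphs. Frank and Chou [7] solved the edge-connectivity problem for simple graphs. See [1] for a distributed version, and [11] for a comparison of edge-connectivity and node-connectivity matrices.

Nutov [14] closed his paper on $k$-connected subgraphs with a list of open problems, and several now have positive answers. Belgi and Nutov obtained constant ratios for $k$-Connectivity Augmentation [2] and for $k$-Connected Subgraph [3]. Nutov [15] obtained a ratio depending only on $k$ for undirected Rooted SND. Végh [18] showed how to increase the connectivity of an undirected graph by one with the fewest new edges. The last problem on the list asks for an explicit exact solution of Unit-Cost SND, in the manner of Harary graphs. We answer this one negatively.

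To our knowledge, Unit-Cost SND was not known to be NP-hard. It is a special case of SND with metric costs [4] and of SND with $0,1$-costs [16], both of which are hard. In particular, the latter is Label-Cover hard [13]. However, those reductions store the hard instance in the costs or in the graph of free edges. In our problem all edges are interchangeable, and a solution may ignore any structure that the reduction has in mind.

For disjoint $X,Y\subseteq V$, let $\delta_G(X,Y)$ be the set of edges of $G$ between $X$ and $Y$. We omit the subscript for the complete graph. We use Menger's Theorem in the form

$$\kappa_G(u,v)=\min\{\,n-|X\cup Y|+|\delta_G(X,Y)| \;:\; u\in X,\ v\in Y,\ X\cap Y=\emptyset\,\},\tag{1.1}$$

where the minimum is attained by a pair with $\delta_G(X,Y)\subseteq\{uv\}$. This gives the standard setpair relaxation, which goes back to Frank and Jordán [6] and is also used in [14]:

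$$\begin{aligned}\tau=\min\ &\sum_e \varphi_e\\ \text{s.t. }&\sum_{e\in\delta(X,Y)}\varphi_e\ge r(u,v)-(n-|X\cup Y|)&&u\in X,\ v\in Y,\ X\cap Y=\emptyset\\ &0\le \varphi_e\le1 .\end{aligned}$$

Taking $X=\{u\}$ and $Y=V\setminus\{u\}$ shows that $D\le\tau\le\mathsf{opt}$.

### 1.2 Results and techniques

Our main result is that passing from one requirement value to two already forces a large error.

**THEOREM 1.1.** *Fix $\varepsilon>0$ and a rational $0<\alpha\le1$. Consider instances of* Unit-Cost SND *with $\rho=\Theta(n^\alpha)$ in which the requirements take only two values.*

(i) *It is NP-hard to approximate $\mathsf{opt}$ within ratio $1+\rho^{-1/2-\varepsilon}$. For $\alpha=1$, it is NP-hard to approximate $\mathsf{opt}$ within an additive term $n^{3/2-\varepsilon}$.*

(ii) *Under the Exponential Time Hypothesis (ETH), no deterministic polynomial time algorithm has ratio $1+1/(\sqrt\rho\,\log^9n)$.*

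The next theorem gives an unconditional lower bound for the LP. It also shows that the exponents $1/2$ and $3/2$ are the right ones, if randomized algorithms are allowed.

**THEOREM 1.2.**

(i) *For all integers $b\ge q\ge2$ there is an instance with $n=q(q+b)$, $q^2/2\le\rho\le2q^2$, and node type requirements taking two values, such that $\tau=D$ and $\mathsf{opt}\ge\tau+n\sqrt\rho/34$. Its integrality gap is at least $1+1/(17\sqrt\rho)$.*

(ii) *For every instance with $\rho\ge1$, a feasible graph with at most $\tau+O(n\sqrt\rho)\le(1+O(1/\sqrt\rho))\,\tau$ edges can be found in expected polynomial time.*

Our additional result concerns node type requirements, where the whole input is a sequence of $n$ numbers. A graph is *maximally local connected* if $\kappa_G(u,v)=\min\{\deg_G(u),\deg_G(v)\}$ for all pairs (cf. [19]). Regular Harary graphs have this property.

**THEOREM 1.3.** *The following problems are NP-complete.*

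(i) *Is a given sequence the degree sequence of a maximally local connected graph?*

(ii) *Does a given instance of* Unit-Cost SND *with node type requirements have $\mathsf{opt}=D$?*

(iii) *Given a symmetric $V\times V$ matrix $M$, is there a graph $G$ on $V$ with $\kappa_G(u,v)=M(u,v)$ for all $u\ne v$?*

Thus, unless NP = coNP, node-connectivity matrices have no good characterization like the one of Gomory and Hu.

All our lower bounds use a set $H$ of nodes with high requirements and a set $L$ of nodes with low requirements. In Theorems 1.1 and 1.2, degree counting forces a cheap solution to be almost complete on $H$, and forces a typical $x\in L$ to miss a set $T_x\subseteq H$ of about $\sqrt{|H|}$ nodes. The solution is free to choose these sets. Suppose that $u,v\in H$ have a high requirement, and that $x$ is adjacent to $u$ but not to $v$. The $uv$-path that starts with the edge $ux$ must typically continue to some $y\in L$ with $u\in T_y$. So $x$ needs many neighbors in $L$, unless the nodes of $T_x$ have nearly the same high-requirement partners. The number of edges inside $L$ therefore measures how well $H$ can be clustered, in a fractional sense, and we encode 3-colorability in this clustering problem.

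The algorithm in Theorem 1.2(ii) is simple, and its purpose is to certify tightness. It combines two known ideas: high degrees force both sides of a small cut to be large (cf. [3]), and sparse random graphs expand [5, 17].

## 2 Hardness of approximation (Proof of Theorem 1.1)

**DEFINITION 2.1.** *Let $q\ge2$ and $b\ge s\ge1$ be integers, and let $Q$ be a graph without isolated nodes on a set $H$ of $qs$ nodes. The* two-level instance *of $Q$ has node set $V=H\cup L$, where $L$ consists of $qb$ further nodes. Its requirements are $r(u,v)=n-1-b$ if $uv$ is an edge of $Q$, and $r(u,v)=(q-1)s$ for every other pair.*

In this instance $r(v)=n-1-b=qs-1+(q-1)b$ for $v\in H$, and $r(v)=(q-1)s$ for $v\in L$. Hence

$$D=\binom{qs}{2}+q(q-1)sb,\qquad qs/2\le\rho\le2qs,\qquad qb\le n\le2qb.\tag{2.1}$$

A *$k$-fan* from a node $x\notin H$ to $H$ is a set of $k$ paths from $x$ to $H$, any two of which share only $x$.

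**LEMMA 2.1.** *Let $H$ be a clique of a graph $G$, with $|H|\ge k+1$. If each of $u,v$ lies in $H$ or has a $k$-fan to $H$, then $\kappa_G(u,v)\ge k$.*

*Proof.* This is clear if $u,v\in H$. Otherwise, delete fewer than $k$ elements, each of which is the edge $uv$ or a node other than $u,v$. Each element lies on at most one path of a given fan, so both $u$ and $v$ can still reach $H$. What remains of $H$ is a clique, so $u$ and $v$ are still connected. Now apply Menger's Theorem. □

A clustering of $H$ gives a solution as follows.

**LEMMA 2.2.** *Suppose that $H$ is partitioned into $q$ parts of size $s$, and that $\mu$ pairs of distinct parts are joined by an edge of $Q$. Then the two-level instance has $\mathsf{opt}\le D+\mu b$.*

*Proof.* Let the parts be $H_1,\dots,H_q$, and split $L$ into sets $L_1,\dots,L_q$ of size $b$. Make $H$ a clique, and join each node of $H_i$ to all of $L\setminus L_i$. This uses $D$ edges. Whenever $Q$ has an edge between $H_i$ and $H_j$ with $i\ne j$, add a perfect matching between $L_i$ and $L_j$.

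By Lemma 2.1, all pairs have connectivity at least $(q-1)s$. Let $uv$ be an edge of $Q$, with $u\in H_i$ and $v\in H_j$. The clique contains $qs-1$ internally disjoint $uv$-paths. If $i=j$, then $u,v$ also have $(q-1)b$ common neighbors in $L$. If $i\ne j$, they have $(q-2)b$ common neighbors in $L$, and the matching between $L_j$ and $L_i$ gives $b$ more paths. In both cases we obtain $n-1-b$ paths. □

Conversely, every solution contains an approximate fractional clustering.

**DEFINITION 2.2.** *Let $G$ be feasible for a two-level instance. For $x\in L$, let $T_x$ be a set of $s$ non-neighbors of $x$ in $H$, or the set of all of them if there are fewer than $s$. Write $y\sim x$ if $y\in L$ is adjacent to $x$ in $G$. For $x\in L$ and $u\in H$ put*

$$A_x=T_x\cup\bigcup_{y\sim x}T_y,\qquad \sigma(u)=b-|\{y\in L:u\in T_y\}|.$$

A node of $H$ has at most $b$ non-neighbors, so $\sigma(u)\ge0$.

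**LEMMA 2.3.** *Let $G$ be feasible for a two-level instance and have $D+\xi$ edges.*

(i) *$G[L]$ has at most $\xi$ edges, and $\sum_{u\in H}\sigma(u)\le2\xi$.*

(ii) *If $u,v$ are adjacent in $Q$, then at most $\sigma(u)$ nodes $x\in L$ satisfy $v\in T_x$ and $u\notin A_x$.*

*Proof of* (i). Let $g$ be the number of non-adjacent pairs inside $H$, and $g'$ the number of non-adjacent pairs between $H$ and $L$. Let $f$ be the number of edges of $G[L]$. Comparing with (2.1) gives
$$\xi-f=qsb-g-g'.$$
Each node of $H$ has at most $b$ non-neighbors, so $2g+g'\le qsb$. Therefore $\xi-f\ge g\ge0$, and
$$qsb-g'=\xi-f+g\le2(\xi-f).$$
Let $f(x)$ be the degree of $x$ in $G[L]$. Since $\deg_G(x)\ge(q-1)s$, the node $x$ has at most $s+f(x)$ non-neighbors in $H$. So $T_x$ omits at most $f(x)$ of them, and $\sum_x|T_x|\ge g'-2f$. Consequently
$$\sum_u\sigma(u)=qsb-\sum_x|T_x|\le2(\xi-f)+2f=2\xi .$$

*Proof of* (ii). Let $Z$ be the set of nodes in question, and let $M=\{y\in L:u\in T_y\}$. By the definition of $A_x$, the sets $Z$ and $M$ are disjoint and no edge joins them. Also, $u$ has no neighbor in $M$, and $v$ has no neighbor in $Z$. Thus the only possible edge between $Z\cup\{u\}$ and $M\cup\{v\}$ is $uv$. By (1.1),
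$$n-1-b\le\kappa_G(u,v)\le n-1-|Z|-|M|.$$
Hence $|Z|\le b-|M|=\sigma(u)$. □

### 2.1 The reduction

We start with a graph $G_0$ on $t\ge2$ nodes, whose 3-colorability is to be decided, and an integer parameter $m\ge3$.

**Items.** We first apply the usual translation of coloring into cliques. An *item* is a pair $(w,j)$, where $w$ is a node of $G_0$ and $j\in\mathbb Z_3$. Let $J$ be the graph on the $3t$ items in which $(w,j)$ and $(w',j')$ are adjacent if $w\ne w'$, except when $ww'$ is an edge of $G_0$ and $j=j'$. The $t$-cliques of $J$ are exactly the proper 3-colorings of $G_0$. So if $G_0$ is not 3-colorable, then $J$ has no $t$-clique. If it is 3-colorable, then the three cyclic shifts of a coloring partition the items into three $t$-cliques.

**Sets.** Put $C=6t^3$. Give each item $i$ a set $S_i$ of $C+3t$ elements, consisting of:

- a set $S_0$ of $C$ elements, common to all items;
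- the edges of $J$ incident to $i$;
- as many private elements as are needed to reach size $C+3t$.

If $t$ items span $\ell$ edges of $J$, then the union of their sets has size $C+3t^2-\ell$. Put
$$c=C+3t^2-\binom t2 .$$
The union has size $c$ if the items form a clique, and at least $c+1$ otherwise. Note that
$$c+1\le C+3t^2\le 5C/4.\tag{2.2}$$
There are at most $C+9t^2\le2C$ elements in total. Choose a prime $p$ with $2C<p<4C$, and identify the elements with distinct members of $\mathbb F_p$.

**The graph $Q$.** Put
$$\lambda=p^{m-1},\qquad s=75\,t\,p^2\lambda,\qquad q=(p+3)\lambda .$$
Let $\mathcal A$ be the set of the $\lambda$ vectors in $\mathbb F_p^m$ whose first coordinate is 1. Each of them will index one copy of the items. The node set $H$ of $Q$ is the disjoint union of the following sets:

- a *class* $U_{a,i}$ of $s/t$ nodes, for each $a\in\mathcal A$ and each item $i$;
- a set $W_z$ of $s$ nodes, for each $z\in\mathbb F_p^m$.

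Let $U$ be the union of the classes and $W$ the union of the sets $W_z$. Then $|U|=3\lambda s$ and $|H|=qs$. In $Q$, join all of $U_{a,i}$ to all of $W_z$ whenever $\langle a,z\rangle\in S_i$. Also make every $W_z$ a clique, so that no node is isolated.

We prove the following statement in Section 2.2.

**THEOREM 2.1.** *For every $b\ge s$, the two-level instance of $Q$ has the following properties.*

**Property 1:** *If $G_0$ is 3-colorable, then $\mathsf{opt}\le D+3c\lambda^2b$.*

**Property 2:** *If $G_0$ is not 3-colorable, then $\mathsf{opt}>D+(3c+1)\lambda^2b$.*

Let us deduce Theorem 1.1. Choose $b=\lceil(qs)^{1/\alpha}/q\rceil\ge s$. By (2.1), we have $\rho=\Theta(n^\alpha)$ and $n=p^{\Theta(m)}$. The instance can be built in time polynomial in $n$.

The gap between the two cases is $\lambda^2b$. Since $q\le2p\lambda$, (2.1) gives $n\le4p\lambda b$ and $\rho\le300\,tp^3\lambda^2$. As $p<24t^3$, we obtain
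$$\frac{\lambda^2b}{n\sqrt\rho}\ \ge\ \frac1{72\,t^{1/2}p^{5/2}}\ =\ \Omega(t^{-8}).\tag{2.3}$$
The bound in Property 1 is at most $2D=n\rho$, because $3c\lambda^2\le q(q-1)$. Hence an algorithm with ratio $1+\lambda^2b/(n\rho)$ decides whether $G_0$ is 3-colorable. By (2.3), this ratio is $1+\Omega(t^{-8}\rho^{-1/2})$. We may assume that $t$ is large.

For part (i), take a constant $m\ge\max\{3,2/\varepsilon\}$, so that $n$ is polynomial in $t$. We have $\rho\ge qs/2\ge p^{2m}\ge t^{6m}$, and so $\rho^{-\varepsilon}\le t^{-12}$. This proves the multiplicative statement. If $\alpha=1$, then $b=s$ and $n/4\le\rho\le n$. The gap is then $\Omega(n^{3/2}t^{-8})$, which exceeds $n^{3/2-\varepsilon}$.

For part (ii), take $m=\lceil t^{0.9}\rceil$. Then $\log n=\Theta(t^{0.9}\log t)$, so $1/\log^9n=o(t^{-8})$ and $n^{O(1)}=2^{o(t)}$. An algorithm as in (ii) would thus decide 3-colorability of $t$-node graphs in time $2^{o(t)}$. This contradicts ETH [12].

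### 2.2 Proof of Theorem 2.1

For $Y\subseteq U$, let $\Gamma(Y)\subseteq W$ be the set of neighbors of $Y$ in $Q$. For a fixed $a\in\mathcal A$, the map $z\mapsto\langle a,z\rangle$ takes each value exactly $\lambda$ times. So if the classes meeting $Y$ are $U_{a,i}$ for $i\in I$, all with the same $a$, then
$$|\Gamma(Y)|=\lambda s\,\Big|\bigcup_{i\in I}S_i\Big|.\tag{2.4}$$

**Proof of Property 1.** Let $I_1,I_2,I_3$ be $t$-cliques that partition the items. Partition $H$ into the sets $W_z$ and the $3\lambda$ sets $\bigcup_{i\in I_j}U_{a,i}$, where $a\in\mathcal A$ and $j=1,2,3$. All parts have size $s$. By (2.4), each part inside $U$ is joined in $Q$ to exactly $c\lambda$ of the sets $W_z$. No other pairs of distinct parts are joined. Apply Lemma 2.2 with $\mu=3c\lambda^2$. □

For Property 2 we must allow for clusters that mix different copies, or that lie only partly in $U$. The next lemma covers both possibilities.

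**LEMMA 2.4.** *Suppose that $J$ has no $t$-clique. Let $Y\subseteq U$ have size $\gamma s$, where $0<\gamma\le1$. Then there is $Y'\subseteq Y$ with $|Y'|\le t$ such that*
$$\frac{1+\gamma}2\left(\frac{|\Gamma(Y')|}{\lambda s}-\frac14\right)\ \ge\ \gamma\left(c+\frac34\right).$$

*Proof.* Suppose first that $\gamma\le1-1/t$. Let $Y'$ consist of one node of $Y$, so that $|\Gamma(Y')|\ge C\lambda s$. This suffices, since by (2.2)
$$\frac{2\gamma}{1+\gamma}\Big(c+\frac34\Big)\le\Big(1-\frac1{2t}\Big)(C+3t^2)=C-\frac{3t}2\le C-\frac14 .$$

Now suppose that $\gamma>1-1/t$, so that $Y$ meets at least $t$ classes. As $(1+\gamma)/2\ge\gamma$, it is enough to find $Y'$ with $|\Gamma(Y')|\ge(c+1)\lambda s$.

If all classes meeting $Y$ have the same vector $a$, take one node of $Y$ from each of $t$ of them. The corresponding items do not form a clique, so (2.4) gives the bound.

Otherwise, take two nodes of $Y$ whose classes have distinct vectors $a,a'$. These vectors are linearly independent. Hence exactly $C^2\lambda/p$ vectors $z$ have both $\langle a,z\rangle\in S_0$ and $\langle a',z\rangle\in S_0$. By $p>2C$ and (2.2),
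$$|\Gamma(Y')|\ge(2C-C^2/p)\lambda s\ge\tfrac32C\lambda s\ge(c+1)\lambda s.\qquad\square$$

**Proof of Property 2.** Let $G$ be a feasible graph with $D+\xi$ edges, and use the notation of Definition 2.2. For $x\in L$ put
$$Y_x=\Big\{v\in T_x\cap U:\ |\Gamma(v)\setminus A_x|\le\frac{\lambda s}{4t}\Big\},\qquad\gamma_x=\frac{|Y_x|}s,\qquad\beta_x=\frac{|T_x\cap W|}s .$$
Note that $\gamma_x+\beta_x\le1$.

We first bound $\sum_x\gamma_x$ from below. By Lemma 2.3(i), there are at least $|U|b-2\xi$ pairs $(x,v)$ with $v\in T_x\cap U$. By both parts of Lemma 2.3,
$$\sum_{x\in L}\ \sum_{v\in T_x\cap U}|\Gamma(v)\setminus A_x|\ \le\ \sum_{v\in U}\ \sum_{u\in\Gamma(v)}\sigma(u)\ \le\ 2\xi|U|=6\lambda s\xi .$$
So at most $24t\xi$ of these pairs have $v\notin Y_x$. Since $t\ge2$, it follows that
$$\sum_{x\in L}\gamma_x\ \ge\ 3\lambda b-\frac{25t\xi}s.\tag{2.5}$$

Next we claim that every $x\in L$ satisfies
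$$\Big(c+\frac34\Big)\lambda\gamma_x\ \le\ \Big(1-\frac{\beta_x}2\Big)\Big(\beta_x+\sum_{y\sim x}\beta_y\Big).\tag{2.6}$$
This is trivial if $Y_x=\emptyset$. Otherwise let $Y'\subseteq Y_x$ be given by Lemma 2.4. Since $|Y'|\le t$, the definition of $Y_x$ gives $|A_x\cap W|\ge|\Gamma(Y')|-\lambda s/4$. Therefore
$$\Big(c+\frac34\Big)\lambda\gamma_x\le\frac{1+\gamma_x}2\cdot\frac{|A_x\cap W|}s .$$
The first factor on the right is at most $1-\beta_x/2$. The second is at most $\beta_x+\sum_{y\sim x}\beta_y$, by the definition of $A_x$. This proves (2.6).

Sum (2.6) over $x\in L$. On the right side, each node $x$ contributes $(1-\beta_x/2)\beta_x\le1/2$, and each edge $xy$ of $G[L]$ contributes
$$(1-\beta_x/2)\beta_y+(1-\beta_y/2)\beta_x=1-(1-\beta_x)(1-\beta_y)\le1 .$$
There are at most $\xi$ such edges, by Lemma 2.3(i). Together with (2.5), this gives
$$\Big(c+\frac34\Big)\lambda\Big(3\lambda b-\frac{25t\xi}s\Big)\le\frac{qb}2+\xi .$$
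Since $m\ge3$, we have $q/2\le p\lambda\le\lambda^2/4$. Substituting $s=75tp^2\lambda$ and rearranging, we get
$$(3c+2)\lambda^2b\le\xi\Big(1+\frac{c+3/4}{3p^2}\Big).$$
As $c+1<p$, the last factor is smaller than $1+\frac1{3c+1}=\frac{3c+2}{3c+1}$. Hence $\xi>(3c+1)\lambda^2b$. □

This proves Theorem 2.1, and with it Theorem 1.1.

## 3 The integrality gap (Proof of Theorem 1.2)

### 3.1 The example

Take the two-level instance in which $s=q$ and $Q$ is complete. Its requirements are of node type, and the bounds on $\rho$ follow from (2.1).

Let $\varphi_e=1$ inside $H$, $\varphi_e=1-1/q$ between $H$ and $L$, and $\varphi_e=0$ inside $L$. This vector has value $D$. To see that it is feasible, it suffices to find for each pair a $uv$-flow of value $r(u,v)$, with edge capacities $\varphi$ and unit capacities on the inner nodes.

- If $u,v\in H$, send $qs-1$ units inside $H$ and $1-1/q$ through each node of $L$. The total is $n-1-b$.
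- If $u\in L$, then for each $w\in H$ send $1-1/q$ along the path $u,w,v$, or along the edge $uv$ if $w=v$. The total is $(q-1)s$.

Thus $\tau=D$.

Now let $G$ be feasible with $D+\xi$ edges, and let $f(x)$ be the degree of $x$ in $G[L]$. Summing Lemma 2.3(ii) over all ordered pairs of distinct nodes of $H$ gives
$$\sum_{x\in L}|T_x|\,(q^2-|A_x|)\le2q^2\xi .$$
Since $|A_x|\le(f(x)+1)q$, we obtain $\sum_x|T_x|(q-1-f(x))\le2q\xi$. Lemma 2.3(i) gives $\sum_x|T_x|\ge q^2b-2\xi$ and $\sum_x|T_x|f(x)\le2q\xi$. Hence $(q-1)q^2b\le6q\xi$. Using $n\le2qb$ and $\rho\le2q^2$, we conclude that
$$\xi\ge\frac{(q-1)qb}6\ge\frac{qn}{24}\ge\frac{n\sqrt\rho}{34}.$$
This proves part (i).

### 3.2 The algorithm

We may assume that $n$ exceeds a suitable constant, since otherwise the complete graph will do. Let $\Delta=\lceil\sqrt\rho\,\rceil\le2\sqrt\rho$. The algorithm has three phases.

**Phase 1** finds an optimal extreme point of the LP that keeps only the bounds $0\le\varphi\le1$ and the $n$ degree constraints $\sum_{e\ni v}\varphi_e\ge r(v)$. At most $n$ coordinates are fractional. Rounding them up gives a graph with at most $\tau+n$ edges, in which each $v$ has degree at least $r(v)$.

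**Phase 2** adds arbitrary edges at each node $v$ until its degree is at least $\min\{n-1,\ r(v)+\lceil r(v)/\Delta\rceil\}$. This adds at most $n\rho/\Delta+n$ edges. Call the result $G_1$.

**Phase 3** lets every node pick $24\Delta$ nodes of $V$, uniformly and independently, and joins it to them. Loops and repeated edges are discarded. Call the result $G$.

The graph $G$ has at most $\tau+O(n\sqrt\rho)$ edges. We test its feasibility by maximum flows, and if the test fails we redo Phase 3 from $G_1$. It remains to show that $G$ is feasible with probability at least $1/2$.

**DEFINITION 3.1.** *A partition $(X,S,Y)$ of $V$ is a* candidate *if $1\le|X|\le|Y|$, $|S|\le\Delta|X|$, and each of $X,Y$ consists of non-neighbors in $G_1$ of some node that has at most $|X|+|Y|$ non-neighbors in $G_1$.*

The family of candidates does not depend on the random choices.

**LEMMA 3.1.** *If $G$ is infeasible, then $\delta_G(X,Y)=\emptyset$ for some candidate $(X,S,Y)$.*

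*Proof.* Suppose that $\kappa_G(u,v)<k=r(u,v)$. By (1.1), there is a partition $(X_0,S_0,Y_0)$ of $V$ with $u\in X_0$, $v\in Y_0$, $\delta_G(X_0,Y_0)\subseteq\{uv\}$ and $|S_0|+|\delta_G(X_0,Y_0)|\le k-1$. Put $X=X_0\setminus\{u\}$, $Y=Y_0\setminus\{v\}$ and $S=S_0\cup\{u,v\}$. By symmetry assume $|X|\le|Y|$. No edge joins $X$ and $Y$, and $\deg_G(u)\le|X|+k-1$.

Since $\deg_G(u)\ge k$, the set $X$ is nonempty, and hence so is $Y$. Thus $u$ has a non-neighbor, and Phase 2 guarantees $\deg_G(u)\ge k+k/\Delta$. So $|X|\ge k/\Delta+1$, which gives $|S|\le k+1\le\Delta|X|$.

Finally, $X$ consists of non-neighbors of $v$, and $Y$ of non-neighbors of $u$. In $G_1$, each of $u,v$ has at most $n-1-k\le n-|S|=|X|+|Y|$ non-neighbors. □

**LEMMA 3.2.** *With probability at least $1/2$, every candidate has $\delta_G(X,Y)\ne\emptyset$.*

*Proof.* First consider candidates with $|S|\ge n/4$, and let $w=|X|+|Y|$. Then $|X|\ge n/(4\Delta)$, so $w\ge n/(2\Delta)\ge\sqrt n/4$. For a given $w$ there are at most $(n2^w)^2$ candidates. The probability that no node of $Y$ picks a node of $X$ is at most
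$$\exp(-24\Delta|Y||X|/n)\le e^{-3w}.$$
These candidates thus contribute at most $n^2\sum_{w\ge\sqrt n/4}e^{-w}=o(1)$ to the failure probability.

Next consider candidates with $|S|<n/4$, and let $j=|X\cup S|$. Then $j\le(n+|S|)/2\le5n/8$ and $j\le2\Delta|X|$. For a given $j$ there are at most $\binom nj2^j\le(2en/j)^j$ candidates. The probability that all picks made by nodes of $X$ fall in $X\cup S$ is $(j/n)^{24\Delta|X|}\le(j/n)^{12j}$. These candidates contribute at most
$$\sum_{j\ge1}\big(2e(5/8)^{11}\big)^j<\frac1{10}.\qquad\square$$

Since $\tau\ge n\rho/2$, part (ii) of Theorem 1.2 follows.

## 4 Degree sequences and connectivity matrices (Proof of Theorem 1.3)

All three problems are in NP. We reduce from 3-Partition. Its input consists of positive integers $B,a_1,\dots,a_{3N}$ with $\sum_i a_i=NB$ and $B/4<a_i<B/2$. The question is whether the $a_i$ can be split into $N$ groups of sum $B$; such groups are necessarily triples. The problem is NP-complete even when the numbers are written in unary [8].

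Put $K=17N^2$ and $h=KB-4$. Let $V=H\cup L$, where $|H|=h$ and $L=\{x_1,\dots,x_{3N}\}$. Define
$$d(u)=h-1+N\quad(u\in H),\qquad d(x_i)=Ka_i .$$
Note that $17\le d(x_i)\le h-1$.

**LEMMA 4.1.** *There is a maximally local connected graph with degrees $d$ if, and only if, the 3-Partition instance has a solution.*

*Proof.* Suppose that it has a solution. Make $H$ a clique. For each triple $x,x',x''$ of the solution, add the edges $xx'$ and $x'x''$. Then split $H$ into three sets of sizes $d(x)-1$, $d(x')-2$ and $d(x'')-1$, which sum to $KB-4=h$, and join these sets to $x$, $x'$ and $x''$ respectively. The resulting graph has degrees $d$.

Two nodes of $H$ are joined by $h-1$ paths inside $H$ and by one more path through each triple. Every $x\in L$ has a $d(x)$-fan to $H$, formed by its edges to $H$ and one path of length two through each neighbor in $L$. So Lemma 2.1 takes care of all remaining pairs.

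Conversely, let $G$ be maximally local connected with degrees $d$. Let $g$ be the number of non-adjacent pairs in $H$, and $f$ the number of edges of $G[L]$. The degrees in $H$ show that there are $Nh+2g$ edges between $H$ and $L$. The degrees in $L$ sum to $NKB=Nh+4N$. Hence
$$g+f=2N.\tag{4.1}$$
Let $F$ be the set of nodes of $H$ that are adjacent to all other nodes of $H$. By (4.1), $|H\setminus F|\le4N<h$. Each node of $F$ has exactly $N$ neighbors in $L$.

Take distinct $u,v\in F$ and $h-1+N$ internally disjoint $uv$-paths. They use every edge at $u$, so every other node of $H$ directly follows $u$ on one of them. Each of the $N$ paths that leave $u$ through $L$ therefore has all its inner nodes in a single component of $G[L]$. So every component $P$ of $G[L]$ contains at least as many neighbors of $v$ as of $u$. By symmetry, all nodes of $F$ have the same number $\nu(P)$ of neighbors in $P$, and $\sum_P\nu(P)=N$.

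Let $a(P)=\sum_{x_i\in P}a_i$. Summing the degrees over $P$ gives
$$K\big(a(P)-\nu(P)B\big)=\Big(|\delta_G(P,H\setminus F)|+2|E(G[P])|\Big)-\nu(P)\big(KB-|F|\big).$$
The right side is a difference of two nonnegative terms. The first is at most $12N^2+4N$, and the second is at most $N(4N+4)$. Both are smaller than $K$, while the left side is a multiple of $K$. Hence $a(P)=\nu(P)B$, and in particular $\nu(P)\ge1$.

By (4.1), $G[L]$ has at least $3N-f\ge N$ components. As $\sum_P\nu(P)=N$, there are exactly $N$ components, and each has $a(P)=B$. They form a solution of the 3-Partition instance. □

This proves part (i). For part (ii), put $r(u,v)=\min\{d(u),d(v)\}$. The largest value of $d$ occurs at least twice, so $r(v)=d(v)$ for all $v$. The feasible graphs with $D$ edges are then exactly the maximally local connected graphs with degrees $d$.

For part (iii), add two nodes $z,z'$. Put $d'(z)=d'(z')=|V|+1$ and $d'(v)=d(v)+2$ for $v\in V$, and let $M(u,v)=\min\{d'(u),d'(v)\}$. In any graph $G'$ realizing $M$, the entry $M(z,z')$ forces both $z$ and $z'$ to be adjacent to all other nodes. For any $G'$ with this property, the graph $G=G'[V]$ satisfies
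$$\kappa_{G'}(z,v)=\kappa_{G'}(z',v)=\deg_G(v)+2,\qquad\kappa_{G'}(u,v)=\kappa_G(u,v)+2$$
for all distinct $u,v\in V$. Thus such a $G'$ realizes $M$ exactly when $G$ is maximally local connected with degrees $d$. Theorem 1.3 follows.

## 5 Open problems

- Theorem 1.1 needs $\rho$ to grow polynomially with $n$, and we do not prove APX-hardness. Does Unit-Cost SND have a polynomial time approximation scheme? By Theorem 1.2(ii), a randomized scheme only has to handle bounded $\rho$.
- Can the factor $\log^9n$ in Theorem 1.1(ii) be replaced by a constant?
- For node type requirements the problem is NP-hard, and $\mathsf{opt}-\tau$ can be $\Omega(n^{3/2})$. Can one nevertheless compute a solution with $\mathsf{opt}+O(n)$ edges in this case?
- Is Unit-Cost SND solvable in polynomial time when all pairs with positive requirement share a root?
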